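# Deterministic Parallel Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular functions can be maximized in very few rounds of parallel value queries, but the known algorithms for constrained problems rely on random samples. To our knowledge, it has been open whether a deterministic algorithm can reach any constant approximation in substantially fewer rounds than greedy. We show that it can, with a nearly optimal ratio. For all fixed $\varepsilon,\delta>0$, we give a deterministic $(1-1/e-\varepsilon)$-approximation for monotone submodular maximization under a matroid constraint that uses $O(n^\delta)$ rounds and polynomially many queries. With quasi-polynomially many queries, it uses $O(\log n\log k)$ rounds for a matroid of rank $k$. For a cardinality constraint we reduce this to $O(\log n/\log\log n)$ rounds, which is optimal. The main tool is a fixed list of orderings of the ground set that replaces a random ordering for every submodular function and every matroid at once.

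## 1 Introduction

Maximizing a monotone submodular function is a standard formulation of data summarization, sensor placement and other subset selection problems in machine learning. Greedy obtains the optimal ratio $1-1/e$ when choosing $k$ of $n$ elements (Nemhauser et al., 1978; Nemhauser & Wolsey, 1978), but it needs $k$ sequential rounds of function evaluations. Balkanski & Singer (2018) showed that $O(\log n)$ rounds suffice for a constant ratio. Later work reached $1-1/e-\varepsilon$ and extended the speedup to matroids.

These parallel algorithms rest on one property of random samples. Either the elements of a sample keep their marginal values when added together, or the sample also lowers the marginal values of many unsampled elements. A deterministically chosen set may do neither, since its elements may be redundant with each other and with nothing else. Although the sequential problem has been derandomized even for matroids (Buchbinder & Feldman, 2024), we know of no deterministic value-oracle algorithm with a constant ratio and $o(k)$ rounds in the worst case.

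In this paper, we construct ***a fixed list of orderings*** whose prefixes always satisfy this dichotomy, up to a factor $K$ in size. We assign nearly orthogonal vectors to the elements and sort the elements by their inner products with a seed vector. Moving the seed along one element's vector brings that element to the front and changes every other score only slightly. Diminishing returns absorbs this change. The factor $K$ costs rounds but does not affect the ratio.

For fixed $\varepsilon$, the table lists algorithms with ratio at least $1-1/e-\varepsilon$.

| Constraint | Algorithm | Deterministic | Rounds | Queries |
|---|---|---|---|---|
| cardinality | greedy | yes | $k$ | polynomial |
| cardinality | Balkanski et al. (2019a) and others | no | $O(\log n)$ | polynomial |
| cardinality | **Theorem 2** | yes | $O(\log n/\log\log n)$ | $n^{O(\log^2 n/\log\log n)}$ |
| matroid | Balkanski et al. (2019b) and others | no | $O(\log n\log k)$ | polynomial |
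| matroid | **Theorem 3** | yes | $O(n^\delta)$ | $n^{O(\delta^{-2}\log(2/\delta))}$ |
| matroid | **Theorem 3** | yes | $O(\log n\log k)$ | $n^{O(\log^2 n\log\log n)}$ |

Theorem 4 shows that the round bound for cardinality is tight. We do not obtain polylogarithmic rounds and polynomially many queries simultaneously, and Theorem 5 shows that a shorter list with the same property cannot provide this.

## 2 Related Work

**Low adaptivity.** For a cardinality constraint, $O(\log n)$ randomized rounds give $1-1/e-\varepsilon$ (Balkanski et al., 2019a; Ene & Nguyen, 2019; Fahrbach et al., 2019). With polynomially many queries, $\Omega(\log n/\log\log n)$ rounds are necessary (Balkanski & Singer, 2018), and the number must also grow with $1/\varepsilon$ (Li et al., 2020). Matroids are treated by Balkanski et al. (2019b), Chekuri & Quanrud (2019) and Ene et al. (2019). The use of random prefixes goes back to Karp et al. (1988). Some of these algorithms are deterministic given an oracle for the multilinear extension. *With value queries, that oracle is implemented by random sampling.*

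**Deterministic algorithms.** Buchbinder & Feldman (2024) obtain $1-1/e-\varepsilon$ for matroids by sequential local search on a colored version of the potential of Filmus & Ward (2014). We use their potential with slightly different coefficients. We also use the idea of splitting a greedy solution into parts (Buchbinder et al., 2019; Buchbinder & Feldman, 2025) and decreasing thresholds (Badanidiyuru & Vondrák, 2014). Our cardinality algorithm uses the reweighting of Clarkson (1995), with a large multiplier as in Assadi et al. (2019).

**Pseudorandom samples.** Pairwise independence suffices for parallel set cover (Berger et al., 1994). It is too weak for matroid rank functions (Dughmi et al., 2024), which can also be made small on any large, sufficiently expanding family of sets (Balcan & Harvey, 2011). Our prefixes therefore overlap heavily. The closest construction we know is the Ruzsa–Szemerédi graph of Fischer et al. (2002), which also shifts points along nearly orthogonal directions. The designs of Nisan & Wigderson (1994) have a similar purpose, and selection by Gaussian thresholds appears in Karger et al. (1998).

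## 3 Method

We first fix the model and construct the list of orderings. We then apply it to a cardinality constraint, and finally to a general matroid.

### 3.1 Preliminaries

**Submodular maximization.** Let $N$ have $n$ elements, and let $f:2^N\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Write $f(A\mid S)=f(A\cup S)-f(S)$. We maximize $f$ over the independent sets of a matroid of rank $k$ with rank function $\operatorname{rk}$, and assume that the optimum $\mathrm{OPT}$ is positive.

**Rounds.** A round is a batch of queries chosen using only the answers from earlier rounds. Our bounds count queries to both $f$ and $\operatorname{rk}$. Given only an independence oracle, ranks can be computed sequentially, and the round bounds then apply to $f$. All running times are polynomial in the stated query bounds.

**Blocking rules.** A *blocking rule* on a set $X$ is a map $\Gamma:2^X\to2^X$ such that $Y\subseteq\Gamma(Y)$, and $\Gamma(Y)\subseteq\Gamma(Y')$ whenever $Y\subseteq Y'$. Define
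$$\operatorname{free}(Q)=\{e\in Q: e\notin\Gamma(Q-e)\}.$$
Our basic example is $\Gamma(Y)=\{e:f(e\mid S\cup Y)<\tau\}$ with $\tau>0$. For this rule, submodularity gives
$$f(A\mid S)\ge\sum_{e\in A}f\big(e\mid S\cup(Q-e)\big)\ge\tau|A|\qquad\text{for all }A\subseteq\operatorname{free}(Q).\tag{1}$$

Given a list $\Pi$ of orderings of $[n]$ and a set $X\subseteq[n]$, a *prefix of $X$* is an initial segment of $X$, possibly empty, in one of these orderings. Throughout, $K$ is an integer with $2\le K\le n$, and $\lambda=\ln n/\ln K$.

### 3.2 Fixed Orderings

**Theorem 1.** *One can deterministically construct a list $\Pi(n,K)$ of orderings of $[n]$, with size and construction time $n^{O(\lambda^2\log2\lambda)}$, that has the following property. For every $X\subseteq[n]$, every blocking rule $\Gamma$ on $X$, every real $m\ge1$ and every $\theta\in(0,1)$, at least one of the following holds:*

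*(a) some prefix $Y$ of $X$ has $|Y|\le m$ and $|X\setminus\Gamma(Y)|\le\theta|X|$;*

*(b) some prefix $Q$ of $X$ has $|\operatorname{free}(Q)|\ge\theta m/(48K)$.*

*Proof.* Set
$$L=\sqrt{2\ln(8n)},\qquad\alpha=\frac{\ln K}{60L^2},\qquad d=\lceil L^2/\alpha^2\rceil,\qquad\Delta=4\alpha L.$$
Then $L\ge2$, $\alpha\le1/120$, and $120L\le\sqrt d\le2L/\alpha$.

**The list.** Choose unit vectors $v_1,\dots,v_n\in\{\pm d^{-1/2}\}^d$ with $|\langle v_e,v_{e'}\rangle|\le\alpha$ for $e\ne e'$. By Hoeffding's inequality, each chosen vector excludes at most a fraction $2e^{-\alpha^2d/2}\le1/(4n)$ of the $2^d$ candidates. Hence a greedy search finds all $n$ vectors.

For each $u\in\mathbb Z^d$ with $\|u\|_2\le2\sqrt d/\alpha^2$, include the ordering by decreasing $\langle u,v_e\rangle$, with ties broken by index. A ball of radius $\rho\sqrt d$ has volume at most $(\sqrt{2\pi e}\,\rho)^d$. Placing a unit cube around each $u$ therefore gives
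$$|\Pi|\le\Big(\sqrt{2\pi e}\,\big(2\alpha^{-2}+\tfrac12\big)\Big)^d\le(10/\alpha^2)^d=n^{O(\lambda^2\log2\lambda)}.$$

For $z\in\mathbb R^d$, let $\hat z$ be a nearest point of the grid $(\Delta/\sqrt d)\mathbb Z^d$. Then
$$|\langle\hat z,v_e\rangle-\langle z,v_e\rangle|\le\|\hat z-z\|_2\le\Delta\qquad\text{for all }e.\tag{2}$$
Call $z$ *listed* if $\|z\|_2\le2\sqrt d+4L$. In that case $\|\hat z\|_2\le3\sqrt d$, so the integer vector $\hat z\sqrt d/\Delta$ has norm at most $3d/\Delta\le2\sqrt d/\alpha^2$. Thus the ordering induced by $\hat z$ belongs to $\Pi$.

**Two prefixes.** If $m\ge|X|$, then $Y=X$ satisfies (a). Assume from now on that $m<|X|$ and that (a) fails. Randomness appears only in the analysis.

Let $\Psi$ be the upper tail of the standard normal law. Put $p=m/(4|X|)\in[1/(4n),1/4]$, and define $t$ by $\Psi(t)=p$. Since $\Psi(L)\le e^{-L^2/2}=1/(8n)$, we have $0\le t\le L$. Let
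$$Y(z)=\{e\in X:\langle\hat z,v_e\rangle\ge t+\Delta\},\qquad Q(z)=\{e\in X:\langle\hat z,v_e\rangle\ge t+4\Delta\}.$$
Both are prefixes of $X$ when $z$ is listed.

Draw $z\sim\mathcal N(0,I_d)$, and let $\mathcal G$ be the event that
$$\|z\|_2\le2\sqrt d,\qquad\max_e|\langle z,v_e\rangle|\le L,\qquad|Y(z)|\le m.$$
Each condition fails with probability at most $1/4$. This follows from Markov's inequality for the first and a union bound for the second. For the third, (2) gives $\mathbb E|Y(z)|\le p|X|=m/4$. So $\Pr[\mathcal G]\ge1/4$.

Let $\mathcal G_e$ be the event that $\mathcal G$ holds and $e\notin\Gamma(Y(z))$. Because (a) fails,
$$\sum_{e\in X}\Pr[\mathcal G_e]\ge\theta|X|/4.\tag{3}$$

**Moving one element.** Let $\xi\sim\mathcal N(0,1)$ be independent of $z$. For $e\in X$, define
$$z^e=z+(\xi-\langle z,v_e\rangle)v_e.$$
This resamples one orthogonal component of $z$, so $z^e\sim\mathcal N(0,I_d)$. Put $x=t+5\Delta$, and note that $x+1\le3L$.

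Suppose that $\mathcal G_e$ holds and $\xi\in[x,x+1]$. Then $\|z^e-z\|_2\le4L$, so $z^e$ is listed. Also $\langle z^e,v_e\rangle=\xi\ge t+5\Delta$, so $e\in Q(z^e)$ by (2). For any other $e'\in Q(z^e)$, near-orthogonality and (2) give
$$\langle z,v_{e'}\rangle\ge\langle z^e,v_{e'}\rangle-4L\alpha\ge(t+3\Delta)-\Delta.$$
Applying (2) again shows that $e'\in Y(z)$. Hence
$$Q(z^e)-e\subseteq Y(z).\tag{4}$$
Since $e\notin\Gamma(Y(z))$ and $\Gamma$ is monotone, we conclude that $e\in\operatorname{free}(Q(z^e))$.

**Counting.** For $s\ge0$, the normal hazard rate satisfies $-\Psi'(s)/\Psi(s)\le(s+\sqrt{s^2+4})/2\le s+1$ (Birnbaum, 1942). Integrating from $t$ to $x$ gives
$$\Psi(x)\ge p\,e^{-5\Delta\cdot3L}=p\,e^{-60\alpha L^2}=p/K.$$
Comparing densities gives $\Psi(x+1)\le e^{-1/2}\Psi(x)$. Thus $\Pr[x\le\xi\le x+1]\ge p/(3K)$, and
$$\begin{aligned}
\mathbb E\big[\mathbf 1\{z\text{ listed}\}\,|\operatorname{free}(Q(z))|\big]
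&=\sum_{e\in X}\Pr\big[z^e\text{ listed},\ e\in\operatorname{free}(Q(z^e))\big]\\
&\ge\frac p{3K}\sum_{e\in X}\Pr[\mathcal G_e]\ \ge\ \frac{\theta m}{48K}.
\end{aligned}$$
The equality holds because $z^e$ and $z$ have the same law. The first inequality uses (4) and the independence of $\xi$ and $z$, and the second uses (3). Some listed $z$ therefore gives (b). ∎

The list does not depend on $\Gamma$. For the rules used below, one round of $O(n^2|\Pi|)$ queries computes $\Gamma(Y)$ and $\operatorname{free}(Y)$ for every prefix $Y$, and so finds a witness for (a) or (b).

### 3.3 Cardinality Constraint

In case (b) we can extend the solution. In case (a) we learn a small set that contains a valuable part of the optimum, and we increase its weight.

**Theorem 2.** *Let $0<\varepsilon\le1/8$ and $K\ge2^{2/\varepsilon}$. A deterministic algorithm finds $S$ with $|S|\le k$ and $f(S)\ge(1-1/e-3\varepsilon)\mathrm{OPT}$, using $O((K^2+\lambda)/\varepsilon)$ rounds and $n^{O(\lambda^2\log2\lambda)}$ queries.*

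*Proof.* If $k<1/\varepsilon$, use greedy. Otherwise run Algorithm 1 in parallel for all guesses $U=(1+\varepsilon)^j\max_ef(\{e\})$ with $1\le(1+\varepsilon)^j\le k$, and return the best result. Abort any run that exceeds the round bound or has total weight above $n^2$.

> **Algorithm 1.** Set $S=\emptyset$, $w_e=1$ for all $e$, and $U'=(1-2\varepsilon)U$. While $f(S)<(1-e^{\varepsilon-1})U'$:
>
> 1. Put $\tau=(U'-f(S))/k$. Let $X\subseteq[n^2]$ label $w_e$ copies of each element $e$. Evaluate $f$ on copies through their underlying elements.
> 2. Apply Theorem 1 with $\Pi(n^2,K)$, $\Gamma(Y)=\{e\in X:f(e\mid S\cup Y)<\tau\}$, $m=\varepsilon k$ and $\theta=1/K$.
> 3. If (b) holds, add $\lceil m/(48K^2)\rceil$ elements of $\operatorname{free}(Q)$ to $S$.
> 4. Otherwise take $Y$ from (a). If $f(Y\mid S)\ge\varepsilon U$, add $Y$ to $S$. If not, multiply by $K$ the weight of every element of $Z=\{e\in N:f(e\mid S\cup Y)\ge\tau\}$.

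Free copies represent distinct elements outside $S$, since $\tau>0$. Every added set $A$ has $|A|\le\varepsilon k$ and $f(A\mid S)\ge\tau|A|$. In step 3 this follows from (1), and in step 4 from $\tau\le U/k$. By induction,
$$U'-f(S)\le e^{-|S|/k}U'.$$
The loop condition then implies $|S|<(1-\varepsilon)k$, so $S$ is always feasible.

Now consider a guess with $\mathrm{OPT}/(1+\varepsilon)\le U\le\mathrm{OPT}$. On termination,
$$f(S)\ge(1-e^{\varepsilon-1})\frac{1-2\varepsilon}{1+\varepsilon}\mathrm{OPT}\ge(1-1/e-3\varepsilon)\mathrm{OPT}.$$
Inside the loop, $k\tau\ge U'/e\ge U/4$. Each addition therefore gains at least $\varepsilon U/(192K^2)$, and there are $O(K^2/\varepsilon)$ additions.

It remains to count reweightings. Order an optimal set $O$, and let $\nu_o\ge0$ be the marginal value of $o$ given its predecessors. Then $\nu(O)=\mathrm{OPT}$, and $\nu(O')\le f(O')$ for all $O'\subseteq O$. At a reweighting,
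$$\nu(O\setminus Z)\le f(O\setminus Z)\le f(S\cup Y)+k\tau\le\varepsilon U+U'\le(1-\varepsilon)\mathrm{OPT}.$$
So $\nu(O\cap Z)\ge\varepsilon\,\mathrm{OPT}$ every time. After $T$ reweightings, some element of $O$ has thus been multiplied at least $\varepsilon T$ times.

By (a), $Z$ carries at most a $1/K$ fraction of the weight, so each reweighting at most doubles the total. Hence $K^{\varepsilon T}\le2^Tn$. Since $2\le K^{\varepsilon/2}$, we get $2^T\le K^{\varepsilon T/2}\le n$. Therefore $T\le2\lambda/\varepsilon$, the total weight never exceeds $n^2$, and this run is not aborted. ∎

For fixed $\varepsilon$ and large $n$, take $K=\lceil(\ln n)^{1/3}\rceil$. This gives $O(\log n/\log\log n)$ rounds and $n^{O(\log^2n/\log\log n)}$ queries.

### 3.4 Matroid Constraint

For matroids we first parallelize the guarantee of greedy, which corresponds to the ratio $1/2$. We then raise the ratio using a number of calls that depends only on $\varepsilon$.

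**Lemma 1.** *Let $h$ be monotone and submodular with $h(\emptyset)=0$, on a matroid with $n$ elements and rank $k$. Suppose we are given $\eta\in(0,1/2]$ and $V>0$ such that $h(I)\le V$ for all independent $I$. Using $\Pi(n,K)$, a deterministic algorithm finds, in $O(\eta^{-2}K\log n\log(k/\eta))$ rounds, an independent set $B$ such that*
$$h(O\mid B)\le h(B)+5\eta V\qquad\text{for every independent }O.$$

*Proof.* Let $\tau_j=V(1+\eta)^{-j}$, $J=\lceil\log_{1+\eta}(k/\eta)\rceil$, $P=\lfloor\log_2n\rfloor+1$ and $m_j=\eta V/(\tau_jJP)$. We maintain the solution $B$ and an auxiliary set $R$, both initially empty, and write $W=B\cup R$.

At level $j=1,\dots,J$, let $X$ consist of the elements $e\notin\operatorname{span}(W)$ with $h(e\mid W)\ge\tau_j$. Use the blocking rule
$$\Gamma(Y)=\{e\in X:\ h(e\mid W\cup Y)<\tau_j\ \text{ or }\ e\in\operatorname{span}(W\cup Y)\}.$$
Repeat the following step, updating $W$, $X$ and $\Gamma$, until $X$ is empty:

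- If $m_j<1$, add one element of $X$ to $B$.
- Otherwise apply Theorem 1 with $m=m_j$ and $\theta=1/2$. If (b) holds, add $\operatorname{free}(Q)$ to $B$. If not, add the set $Y$ from (a) to $R$.

A free element is not spanned by $W\cup(Q-e)$, so $B$ stays independent. Each addition to $R$ at least halves $X$, and so happens at most $P$ times per level. Let $B_j$ and $R_j$ be the elements added at level $j$. Arguing as in (1),
$$\sum_j\tau_j|B_j|\le h(B)\le V,\qquad\sum_j\tau_j|R_j|\le\eta V.\tag{5}$$
Each addition to $B$ raises the first sum by at least $\eta V/(96KJP)$. Thus there are $O(KJP/\eta)$ steps, each taking $O(1)$ rounds.

Let $W_j$ be the set $W$ after level $j$, with $W_0=\emptyset$. For every $j\ge0$, each $e\notin\operatorname{span}(W_j)$ has $h(e\mid W_j)\le\tau_j$. In particular, elements of $R_j$ have marginal value at most $\tau_{j-1}$ given $W_{j-1}$. Adding $R$ to $B$ level by level and using (5),
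$$h(W_J)\le h(B)+(1+\eta)\eta V.\tag{6}$$

If $o\in O$ is first spanned at level $j$, then $h(o\mid W_J)\le\tau_{j-1}$. At most $|W_j|$ elements of $O$ are spanned by $W_j$. The elements that are never spanned contribute at most $k\tau_J\le\eta V$ in total. Since the thresholds decrease, summation by parts gives
$$\sum_{o\in O}h(o\mid W_J)\le\sum_j\tau_{j-1}(|B_j|+|R_j|)+\eta V\le(1+\eta)(h(B)+\eta V)+\eta V.$$
Adding (6) yields $h(O\cup B)\le2h(B)+5\eta V$. ∎

The next lemma shows that a profitable exchange can be confined to one part of each of two independent sets.

**Lemma 2.** *Let $S$ and $B$ be disjoint independent sets, partitioned into $S_1,\dots,S_q$ and $B_1,\dots,B_q$, with nonnegative weights $\omega$. Let $T_{ij}$ be a maximum-weight independent set satisfying $S\setminus S_j\subseteq T_{ij}\subseteq S\cup B_i$. Then*
$$\sum_{i,j}\big(\omega(T_{ij})-\omega(S)\big)\ge\omega(B)-\omega(S).$$

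*Proof.* For $x>0$, let $A_i=\{e\in B_i:\omega_e\ge x\}$ and $C_j=\{e\in S_j:\omega_e<x\}$, with respective unions $A$ and $C$. The greedy algorithm in the matroid contracted by $S\setminus S_j$ gives
$$\omega(T_{ij})-\omega(S)=\int_0^\infty\operatorname{rk}(A_i\mid S\setminus C_j)\,dx.$$
The integrand is subadditive in $A_i$. Moreover, for disjoint $D,D'\subseteq S$, submodularity and $\operatorname{rk}(A\cup S)\ge|S|$ give
$$\operatorname{rk}(A\cup(S\setminus D))+\operatorname{rk}(A\cup(S\setminus D'))\ge\operatorname{rk}\big(A\cup(S\setminus(D\cup D'))\big)+|S|.$$
Because $S$ is independent, this says that $D\mapsto\operatorname{rk}(A\mid S\setminus D)$ is subadditive on disjoint sets. Therefore
$$\sum_{i,j}\operatorname{rk}(A_i\mid S\setminus C_j)\ge\operatorname{rk}(A\mid S\setminus C)\ge|A|-|S\setminus C|.$$
Integrating over $x$ proves the claim. ∎

Once the weights are known, all the sets $T_{ij}$ can be found in one round by sorting and querying the ranks of initial segments.

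**Theorem 3.** *Let $1/n\le\varepsilon\le1/8$. A deterministic algorithm finds an independent set of value at least $(1-1/e-\varepsilon)\mathrm{OPT}$, using $O(\varepsilon^{-8}K\log n\log(k/\varepsilon))$ rounds and $2^{O(1/\varepsilon)}n^{O(\lambda^2\log2\lambda)}$ queries.*

*Proof.* Let $q=\lceil2/\varepsilon\rceil$ and $\kappa=1+1/(q+1)$. We work on $N\times[q]$, where the $q$ colored copies of each element are parallel in the matroid. For a colored set $S$, let $S_i$ be its part of color $i$. For $I\subseteq[q]$, let $S[I]\subseteq N$ be the elements that appear in $S$ with a color in $I$.

Let $F_s(S)$ be the average of $f(S[I])$ over all $I$ of size $s$, and define the potential
$$G(S)=\sum_{s=1}^q\frac{\kappa^{s-1}}sF_s(S).$$
This function is monotone and submodular, and evaluating it takes $2^q$ parallel queries. Since $\kappa^q<3$, an independent colored set has $G(S)\le3q\,\mathrm{OPT}$ and $G(S_i)\le3\,\mathrm{OPT}$.

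We guess $U\in[\mathrm{OPT},2\,\mathrm{OPT}]$ by trying, in parallel, the best feasible singleton value times $2^j$ for $0\le j\le\lceil\log_2k\rceil$. Runs that exceed the round bound are aborted.

> **Algorithm 2.** Set $S=\emptyset$. Repeat $\lceil12q^3/\varepsilon\rceil+1$ times:
>
> 1. Apply Lemma 1 to $h(B)=\sum_iG(B_i\mid S)$, with $V=3qU$ and $\eta=\varepsilon/(120q)$. Delete $B\cap S$ from the result $B$.
> 2. Fix an order on the colored elements. Give $e\in B_i$ the weight $\omega_e=G(e\mid S\cup(B_i)_{<e})$. Give $e\in S_j$ the weight $\omega_e=G(e\mid(S\setminus S_j)\cup(S_j)_{<e})$.
> 3. Replace $S$ by the heaviest set $T_{ij}$ of Lemma 2.
>
> Return the best underlying set among all iterates.

Consider one iteration with the correct guess. The bound $V$ is valid because $h(B)\le\sum_iG(B_i)\le3q\,\mathrm{OPT}$ for independent $B$. Deleting $B\cap S$ does not change $h(B)$.

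By submodularity, removing $D\subseteq S_j$ lowers $G$ by at most $\omega(D)$. Then adding $A\subseteq B_i$ raises it by at least $\omega(A)$. Lemma 2 therefore gives
$$G(S_{\rm new})-G(S)\ge\frac{\omega(B)-\omega(S)}{q^2}.\tag{7}$$

Write $F_s=F_s(S)$, with $F_0=0$. The weights in each part telescope, so $\omega(B)=h(B)$ and
$$\omega(S)=\sum_jG(S_j\mid S\setminus S_j)=\sum_s\kappa^{s-1}(F_s-F_{s-1}).\tag{8}$$
The last equality holds because deleting a uniform member of a uniform $s$-set leaves a uniform $(s-1)$-set.

Let $O$ be optimal and put $O_i=O\times\{i\}$. Lemma 1 gives
$$G(O_i\mid S)-G(B_i\mid S)\le h(O_i\mid B)\le h(B)+5\eta V.$$
By monotonicity of $f$, we also have $\sum_iG(O_i\mid S)\ge\sum_s\kappa^{s-1}(\mathrm{OPT}-F_s)$. Summing over $i$ and using $5\eta V\le\varepsilon\,\mathrm{OPT}/4$, we obtain
$$\omega(B)\ge\frac1{q+1}\sum_s\kappa^{s-1}(\mathrm{OPT}-F_s)-\frac\varepsilon4\mathrm{OPT}.\tag{9}$$
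When we subtract (8) from (9), all terms with $F_1,\dots,F_{q-1}$ cancel:
$$\omega(B)-\omega(S)\ge\kappa^q\big[(1-\kappa^{-q})\mathrm{OPT}-F_q\big]-\frac\varepsilon4\mathrm{OPT}.$$

Here $F_q$ is the value of the underlying set, and $\kappa^{-q}\le\kappa^2/e\le1/e+\varepsilon/2$. So whenever $F_q<(1-1/e-\varepsilon)\mathrm{OPT}$, inequality (7) shows that $G$ grows by at least $\varepsilon\,\mathrm{OPT}/(4q^2)$. Since $0\le G\le3q\,\mathrm{OPT}$, this cannot happen in every iteration.

There are $O(\varepsilon^{-4})$ calls to Lemma 1, each with $\eta=\Theta(\varepsilon^2)$ and at most $3n^2$ elements. The stated costs follow. ∎

Fix $\varepsilon$ and $\delta\in(0,1]$, and take $K=\lceil n^{\delta/2}\rceil$. ***The ratio $1-1/e-\varepsilon$ is then attained deterministically, under any matroid, with polynomially many queries in $O(n^\delta)$ rounds.*** Taking $K=2$ instead gives $O(\log n\log k)$ rounds.

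## 4 Lower Bounds

In this section, we show that the round bound from Theorem 2 is tight and that polylogarithmic $K$ requires a quasi-polynomial list.

### 4.1 Number of Rounds

Our algorithms may use more than polynomially many queries. We therefore adapt the layered construction of Balkanski & Singer (2018) to that setting.

**Theorem 4.** *Fix an integer $c\ge1$. For large $n$, there are a cardinality bound $k$ and a random monotone submodular function with the following property. Any algorithm, even a randomized one, that makes at most $\exp(\ln^cn)$ queries in $r=\lfloor\ln n/(4\ln\ln n)\rfloor$ rounds obtains value at most $2\,\mathrm{OPT}/\ln n$ with probability $1-o(1)$.*

*Proof.* Let $D=\lceil\ln n\rceil$, $b=D^{c+1}$ and $k=D^2b$. Set $N_0=N$, and form $N_i$ by keeping each element of $N_{i-1}$ independently with probability $1/(6D^3)$. Define
$$f_i(S)=\min\Big\{k,\ \frac{|S|}D+\sum_{j=0}^{i-1}\min\{|S\cap(N_j\setminus N_{j+1})|,\,b\}+|S\cap N_i|\Big\},$$
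and let $f=f_{r+1}$. We have $f_i(S)=f(S)$ whenever $|S|\ge Dk$ or $|S\cap N_i|\le b$.

Fix the algorithm's random bits and regard its output as a query in round $r+1$. Consider the run in which round $i$ is answered by $f_i$. Its round-$i$ queries depend only on $N_0,\dots,N_{i-1}$. Given these sets, a query with $|S|<Dk$ has binomial $|S\cap N_i|$ with mean at most $b/6$. By the Chernoff bound, this count exceeds $b$ with probability at most $2^{-b}$.

By a union bound, with probability $1-o(1)$ this run coincides with the true run, and its output has value at most $k/D+(r+2)b\le2k/D$. Finally, $|N_{r+1}|$ is binomial with mean $n^{1/4-o(1)}$, so $\mathrm{OPT}=k$ with probability $1-o(1)$. ∎

### 4.2 Number of Orderings

**Theorem 5.** *There is a constant $c>0$ such that, for large $n$, every list with the property in Theorem 1 satisfies*
$$\log_n|\Pi|\ge\frac{c\ln n}{\ln(K\ln n)}-\frac12.$$

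*Proof.* Let $J=\lfloor2\log_n|\Pi|\rfloor+1$ and $m=96KJ$. We may assume $J\le\ln n$. It suffices to show that $(m+1)^J\ge\sqrt n/4$, and this is immediate if $m\ge n$.

Otherwise, let $\deg(Z)$ count the orderings whose first $m+1$ elements contain $Z$. Define
$$\operatorname{core}(Z)=\{e:\deg(Z+e)\ge\deg(Z)/\sqrt n>0\}.$$
Since $\sum_e\deg(Z+e)=(m+1)\deg(Z)$, each core has at most $(m+1)\sqrt n$ elements. Put $\Gamma(Y)=[n]$ for $|Y|>m$, and otherwise
$$\Gamma(Y)=Y\cup\bigcup_{Z\subseteq Y,\ |Z|<J}\operatorname{core}(Z).$$
This is a blocking rule on $[n]$.

Suppose a prefix has $J$ free elements. It then has length at most $m+1$. Inserting these elements one at a time into $Z=\emptyset$ divides $\deg(Z)$ by more than $\sqrt n$ at each step. The final degree is at least one, contradicting $|\Pi|<n^{J/2}$.

Hence (b) fails for $\theta=1/2$, and (a) gives a prefix with $n/2\le|\Gamma(Y)|\le2(m+1)^J\sqrt n$. ∎

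## 5 Conclusion

We have shown that monotone submodular maximization can be parallelized without randomness and with an arbitrarily small loss in the ratio. Polynomially many queries give $O(n^\delta)$ rounds under any matroid. With quasi-polynomially many queries, the deterministic round complexity of a $(1-1/e-\varepsilon)$-approximation under a cardinality constraint is $\Theta(\log n/\log\log n)$.

The constants in the exponents are large, so the algorithms are of theoretical interest. It remains open whether polynomially many deterministic queries suffice in polylogarithmically many rounds. Theorem 5 does not exclude this, because it concerns only fixed lists that work for all blocking rules.

## References

- S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
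- M.-F. Balcan and N. Harvey. Learning submodular functions. *STOC*, 2011.
- E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.
- E. Balkanski, A. Rubinstein, and Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. *SODA*, 2019a.
- E. Balkanski, A. Rubinstein, and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019b.
- B. Berger, J. Rompel, and P. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. *JCSS*, 1994.
- Z. W. Birnbaum. An inequality for Mill's ratio. *Annals of Mathematical Statistics*, 1942.
- N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2024.
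- N. Buchbinder and M. Feldman. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. *STOC*, 2025.
- N. Buchbinder, M. Feldman, and M. Garg. Deterministic (1/2+ε)-approximation for submodular maximization over a matroid. *SODA*, 2019.
- C. Chekuri and K. Quanrud. Parallelizing greedy for submodular set function maximization in matroids and beyond. *STOC*, 2019.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- S. Dughmi, Y. H. Kalayci, and N. Patel. Limitations of stochastic selection problems with pairwise independent priors. *STOC*, 2024.
- A. Ene and H. L. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. *SODA*, 2019.
- A. Ene, H. L. Nguyen, and A. Vladu. Submodular maximization with matroid and packing constraints in parallel. *STOC*, 2019.
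- M. Fahrbach, V. Mirrokni, and M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. *SODA*, 2019.
- Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.
- E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.
- D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *JACM*, 1998.
- R. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *JCSS*, 1988.
- W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*, 2020.
- G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.
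- G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
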